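\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Cmf}{\mathfrak{C}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\coh}{\rightsquigarrow}

\begin{document}

\title{Separating Data Examples by \ALCI{} Concepts with Restricted
Signatures:\\ An Elementary Proof for the Weak Projective Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
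Jung, Lutz, Pulcini, and Wolter proved that it is \TwoExp-complete to
decide whether the positive and negative examples in an \ALCI{}
knowledge base can be weakly separated by an \ALCI{} concept built from
a given signature and fresh helper symbols. We give an elementary proof
of this theorem. In the upper bound, two-way alternating parity tree
automata are replaced by one least fixed point computation on types that
carry ranks, followed by an exhaustive search through structures of
exponential size. The lower bound is a direct reduction from alternating
Turing machines and uses neither conservative extensions nor
interpolation.
\end{abstract}

\section{Introduction}

In concept learning~\cite{LH10} and in the reverse engineering of
queries~\cite{GJS18}, a user marks some individuals of a knowledge base
(KB) as positive and others as negative, and asks for an expression that
accounts for the difference. The examples are \emph{weakly separable} if
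some expression is entailed at every positive example and at no negative
one. For description logics, the complexity of this question was studied
in~\cite{FJLPW19,JLPW20}.

Jung, Lutz, Pulcini, and Wolter~\cite{source} extended the problem by a
signature $\Sigma$ that lists the symbols of the KB available for
separation. In the \emph{projective} version, symbols foreign to the KB
may be used too. Their main theorem on weak separability states that this
version is \TwoExp-complete for the description logic \ALCI. The upper
bound passes through three characterizations in terms of forest models
and bisimulations. The last one is checked by two-way alternating parity
automata on infinite trees of unbounded outdegree, which split the
database into pieces and track homomorphisms and bisimulations along the
tree. Complementation and emptiness of these automata are taken
from~\cite{JLMSW17}. The lower bound combines the hardness of conservative
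extensions~\cite{GLW06} with Craig interpolation. The later
version~\cite{JLPW21} also relies on tree automata and conservative
extensions, and we know of no other proof.

In this paper, we prove the same theorem from three textbook facts about
\ALCI{} and the equality $\textsc{AExpSpace}=\TwoExp$. The upper bound
rests on three observations.
\begin{enumerate}
\item Separability has a finite certificate. Take a finite model of the
KB, eliminate at each element the types that no bisimilar element can
have, and record the round, or \emph{rank}, of each step. The certificate
succeeds if the data around no positive example can be mapped to the
negative one using the remaining types.
\item Such a map stays close to the negative example. It is thus enough to
inspect a part of the certificate of exponential size, and we can afford
to try all such parts. The database is never decomposed.
\item A part extends to a full certificate if each of its ranked types
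occurs in some correctly ranked finite model. Since only the order of
ranks matters, a plain iteration finds these ranked types in double
exponential time.
\end{enumerate}
In the lower bound, the negative example generates a candidate computation
tree and the positive example asserts that some path in it is infinite or
faulty. A single counter outside $\Sigma$ serves both purposes.

Several ingredients come from earlier work. Mapping the database together
with an assignment of types, and naming each element by a helper symbol,
are ideas from~\cite{source}. Type elimination is due to
Pratt~\cite{Pratt79}, and our elimination rules are the duals of the
transitions of an automaton of Lutz and Wolter~\cite{LW11}. Products of
bisimilar structures and characteristic concepts are standard in modal
logic~\cite{GO07}. Ranks that certify least fixed points go back at least
to Streett and Emerson~\cite{SE89}. Local annotations that exclude circular
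justifications under converse modalities were used by Vardi~\cite{Vardi98}
and, without automata, by Tanabe et al.~\cite{TTYTH05}. Computing up to
automorphisms of $(\mathbb{Q},<)$ is familiar from nominal
sets~\cite{BKL14}. Alternating machines also underlie the lower bound
of~\cite{GLW06}, and the alternative `infinite or faulty' appears in the
undecidability proofs of~\cite{JLMSW17,source}. Our contribution is the
proof assembled from these ideas. The results of~\cite{source} on strong
separability and on other logics are not treated here.

\section{Preliminaries}

A \emph{role} is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$.
\emph{\ALCI-concepts} are formed from $\top$ and concept names using
$\neg C$, $C\sqcap D$, and $\exists R.C$ with $R$ a role. The other Boolean
connectives and $\forall R.C$ are abbreviations, and \ALC{} is the fragment
without inverses. A \emph{KB} $\Kmc=(\Omc,\Dmc)$ consists of a finite set
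$\Omc$ of inclusions $C\sqsubseteq D$ and a finite set $\Dmc$ of atoms
$A(c)$ and $r(c,c')$. We write $\cons(\Dmc)$ for the set of constants in
$\Dmc$, $\sig(\Kmc)$ for the set of concept and role names in $\Kmc$, and
$\|\Kmc\|$ for the size of $\Kmc$. The semantics is the usual
one~\cite{BHLS17}. As in~\cite{source}, distinct constants may denote the
same element.

For a set $\Theta$ of symbols, a \emph{$\Theta$-role} is a role name in
$\Theta$ or its inverse. A relation between two structures is a
\emph{$\Theta$-bisimulation} if any two related elements satisfy the same
concept names from $\Theta$ and, for each $\Theta$-role $R$, every
$R$-successor of either is related to an $R$-successor of the other. We use
the following standard facts~\cite{BHLS17,GO07,Tobies01}.
\begin{description}
\item[(F1)] Satisfiability of \ALCI-KBs is in \textsc{ExpTime}, also when
atoms $C(c)$ with compound $C$ are allowed.
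\item[(F2)] If $\Kmc\not\models C(b)$, then $b^\Amf\notin C^\Amf$ for some
finite model $\Amf$ of $\Kmc$.
\item[(F3)] Elements related by a $\Theta$-bisimulation satisfy the same
\ALCI-concepts over $\Theta$.
\end{description}

Let $\sub(\Kmc)$ consist of the concept names in $\Kmc$ and all subconcepts
of concepts in $\Omc$. The \emph{type} of an element $d$ of $\Amf$ is
$\tp(\Amf,d)=\{C\in\sub(\Kmc)\mid d\in C^\Amf\}$, and $T$ is the set of
types that occur in models of $\Omc$. For a $\sig(\Kmc)$-role $R$, write
$t\coh_R u$ if, in some model of $\Omc$, an element of type $t$ has an
$R$-successor of type $u$. By (F1), $T$ and the relations $\coh_R$ can be
computed in exponential time.

\begin{lemma}\label{lem:truth}
Assign a type $t_x\in T$ to each element $x$ of a structure $\Amf$ such
that
\begin{enumerate}
\item $x\in A^\Amf$ iff $A\in t_x$, for all concept names $A\in\sig(\Kmc)$;
\item $(x,y)\in R^\Amf$ implies $t_x\coh_R t_y$, for all
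$\sig(\Kmc)$-roles $R$;
\item if $\exists R.C\in t_x$, then $x$ has an $R$-successor $y$ with
$C\in t_y$.
\end{enumerate}
Then $\Amf$ is a model of $\Omc$.
\end{lemma}
\begin{proof}
By induction on $C\in\sub(\Kmc)$, we have $x\in C^\Amf$ iff $C\in t_x$. For
existential restrictions, `if' uses Point~3 and `only if' uses Point~2.
Every type in $T$ that contains the left side of an inclusion in $\Omc$
contains its right side. \qed
\end{proof}

\section{Weak Separability with Signature}

\begin{definition}
A \emph{labeled \ALCI-KB} is a triple $(\Kmc,P,N)$ with $\Kmc=(\Omc,\Dmc)$
an \ALCI-KB and $P,N\subseteq\cons(\Dmc)$ non-empty. Given
$\Sigma\subseteq\sig(\Kmc)$, call the symbols in
$\sig(\Kmc)\setminus\Sigma$ \emph{hidden} and the concept and role names
outside $\sig(\Kmc)$ \emph{helper symbols}. An \ALCI-concept $C$ without
hidden symbols \emph{separates} $(\Kmc,P,N)$ if
\[
\Kmc\models C(a)\text{ for all }a\in P
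\quad\text{and}\quad
\Kmc\not\models C(b)\text{ for all }b\in N.
\]
If such a $C$ exists, then $(\Kmc,P,N)$ is \emph{projectively
$\ALCI(\Sigma)$-separable}.
\end{definition}

Helper symbols can detect cycles in the database, as this variant of an
example from~\cite{source} shows.

\begin{example}
Let $\Omc=\{\top\sqsubseteq\exists r.\top\sqcap\exists r^-.\top\}$,
$\Dmc=\{r(a,a),r(b,c)\}$, and $\Sigma=\{r\}$. Any two elements of models of
$\Omc$ are $\Sigma$-bisimilar, so no concept over $\Sigma$ separates
$(\Kmc,\{a\},\{b\})$. The concept $X\rightarrow\exists r.X$ with helper
symbol $X$ does.
\end{example}

\emph{Projective \ALCI-separability with signature} is the problem of
deciding, on input $(\Kmc,P,N)$ and $\Sigma$, whether a separating concept
exists. The next two sections prove the following.

\begin{theorem}[Jung, Lutz, Pulcini, and Wolter]\label{thm:main}
The problem of projective \ALCI-separability with signature is complete for
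\TwoExp.
\end{theorem}

\section{Weak Separability in \ALCI: Upper Bound}

If $C_b$ separates $(\Kmc,P,\{b\})$ for each $b\in N$, then the conjunction
of the $C_b$ separates $(\Kmc,P,N)$. We can therefore treat the negative
examples one at a time. Fix $(\Kmc,P,\{b\})$ and $\Sigma$. We first
characterize separability by finite certificates and then show how to
search for them.

Suppose we want to refute a type $t$ at an element $d$, that is, to show
that $d$ is not $\Sigma$-bisimilar to an element of type $t$ in a model of
$\Omc$. Apart from a disagreement on concept names, there are two kinds of
reasons. The \emph{objections to $t\in T$} are the following expressions,
where $R$ ranges over $\Sigma$-roles:
\begin{itemize}
\item $\langle R\rangle U$, where $U=\{u\in T\mid t\coh_R u\}$;
\item $[R]U$, where $U=\{u\in T\mid t\coh_R u,\ C\in u\}$ for some
$\exists R.C\in t$.
\end{itemize}
They should be read as `all types in $U$ are refuted at some $R$-successor'
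and `at every $R$-successor', respectively. Let $\Omega$ be the set of all
objections, and put
\[
n=|\cons(\Dmc)|,\qquad m=|\Omega|+|\sub(\Kmc)|\le 2^{O(\|\Kmc\|)}.
\]
With inverse roles, objections at two neighbors could justify each other in
a circle. Ranks rule this out.

\begin{definition}
A \emph{ranked type} $\lambda$ consists of a type $s_\lambda\in T$ and a
partial function from $\Omega$ to $\mathbb{Q}$, whose values are called
\emph{ranks}. For $q\in\mathbb{Q}\cup\{\infty\}$, the set $\rf_\lambda(q)$
of types \emph{refuted before $q$} contains those $t\in T$ that disagree
with $s_\lambda$ on a concept name in $\Sigma$ or have an objection of rank
less than $q$ in $\lambda$. We write $\lambda\coh_R\mu$ if
$s_\lambda\coh_R s_\mu$ and
\begin{itemize}
\item $U\subseteq\rf_\mu(q)$ whenever $[R]U$ has rank $q$ in $\lambda$;
\item $U\subseteq\rf_\lambda(q)$ whenever $[R^-]U$ has rank $q$ in $\mu$.
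\end{itemize}
The \emph{demands} of $\lambda$ are the concepts $\exists R.C\in s_\lambda$
and the objections $\langle R\rangle U$ that have some rank $q$ in
$\lambda$. A ranked type $\mu$ \emph{meets} such a demand if
$\lambda\coh_R\mu$ and, respectively, $C\in s_\mu$ or
$U\subseteq\rf_\mu(q)$.
\end{definition}

Note that $\lambda\coh_R\mu$ iff $\mu\coh_{R^-}\lambda$, and that a ranked
type has at most $m$ ranks and at most $m$ demands.

A \emph{ranked structure} is a finite structure $\Amf$ with a ranked type
$\lambda_d$ for each element $d$, subject to two conditions. Writing $s_d$
and $\rf_d$ for $s_{\lambda_d}$ and $\rf_{\lambda_d}$, we require for all
concept names $A$ and roles $R$ over $\sig(\Kmc)$ that $d\in A^\Amf$ iff
$A\in s_d$, and that $(d,e)\in R^\Amf$ implies $\lambda_d\coh_R\lambda_e$.
An element $d$ is \emph{saturated} if every demand of $\lambda_d$, say with
role $R$, is met by $\lambda_e$ for some $R$-successor $e$ of $d$. If all
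elements are saturated, then $\Amf$ is called saturated. It is then a model
of $\Omc$ by Lemma~\ref{lem:truth}. A ranked type is \emph{realizable} if it
occurs in a saturated ranked structure.

For $a\in P$, let $\con(a)$ be the set of constants reachable from $a$ in
$\Dmc$ along $\Sigma$-roles. Each of them is reachable in fewer than $n$
steps. A \emph{match} in a ranked structure $\Amf$ consists of an $a\in P$,
a model $\Bmf$ of $\Kmc$, and a map $h\colon\con(a)\to\dom(\Amf)$ such that
\begin{description}
\item[(M1)] $h(a)=b^\Amf$;
\item[(M2)] $(h(c),h(c'))\in r^\Amf$ for all $r(c,c')\in\Dmc$ with
$r\in\Sigma$ and $c,c'\in\con(a)$;
\item[(M3)] $\tp(\Bmf,c^\Bmf)\notin\rf_{h(c)}(\infty)$ for all
$c\in\con(a)$.
\end{description}
These definitions only compare ranks. They are thus unaffected if an order
automorphism of $\mathbb{Q}$ is applied to all ranks, and any $k$ distinct
ranks can be moved to $0,\dots,k-1$ in this way. Distances in structures
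are measured ignoring the direction of edges.

\begin{theorem}\label{thm:char}
For a labeled \ALCI-KB $(\Kmc,P,\{b\})$ and $\Sigma\subseteq\sig(\Kmc)$,
the following are equivalent:
\begin{enumerate}
\item $(\Kmc,P,\{b\})$ is projectively $\ALCI(\Sigma)$-separable.
\item Some saturated ranked structure satisfies $\Dmc$ and has no match.
\item Some ranked structure $\Amf$ with at most $n(m+1)^n$ elements
satisfies $\Dmc$ and has no match, all its ranked types are realizable, and
all its elements at distance less than $n$ from $b^\Amf$ are saturated.
\end{enumerate}
\end{theorem}

\begin{proof}
``$1\Rightarrow2$''. Let $C$ separate. By (F2), there is a finite model
$\Amf$ of $\Kmc$ with $b^\Amf\notin C^\Amf$. Put $s_d=\tp(\Amf,d)$ and
assign ranks in rounds $q=0,1,\dots$ In round $q$, an objection
$\langle R\rangle U$ (resp.\ $[R]U$) that has no rank at $d$ yet receives
rank $q$ if $U\subseteq\rf_e(q)$ for some (resp.\ every) $R$-successor $e$
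of $d$. This is well defined because $\rf_e(q)$ depends only on earlier
rounds. The process becomes stationary as $\Amf$ is finite, and it turns
$\Amf$ into a saturated ranked structure.

Let $S=\{(d,t)\in\dom(\Amf)\times T\mid t\notin\rf_d(\infty)\}$. If
$(d,t)\in S$, then no objection to $t$ ever receives a rank at $d$. Hence,
for $(d,t)\in S$ and every $\Sigma$-role $R$:
\begin{itemize}
\item[(a)] $t$ and $s_d$ agree on the concept names in $\Sigma$;
\item[(b)] if $(d,e)\in R^\Amf$, then $t\coh_R u$ for some $u$ with
$(e,u)\in S$;
\item[(c)] if $\exists R.D\in t$, then there is $(e,u)\in S$ with
$(d,e)\in R^\Amf$, $t\coh_R u$, and $D\in u$.
\end{itemize}
Moreover, $(d,s_d)\in S$ for all $d$. Indeed, an objection to $s_d$ can
receive rank $q$ at $d$ only if $s_e\in\rf_e(q)$ for some neighbor $e$, so
there is no first round in which this happens.

Assume that $a,\Bmf,h$ is a match. Take a new point $*$ and set $h(c)=*$ for
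all constants $c\notin\con(a)$. Define a structure $\Cmf$ with domain
$S\cup(\{*\}\times T)$ as follows.
\begin{itemize}
\item A concept name $A\in\sig(\Kmc)$ holds at $(d,t)$ iff $A\in t$.
\item A hidden role name $r$ links $(d,t)$ to $(e,u)$ iff $t\coh_r u$. For
$r\in\Sigma$, we require in addition that $(d,e)\in r^\Amf$ or $d=e=*$.
\item A helper symbol holds of elements of $S$ iff it holds of their first
components in $\Amf$, and it holds nowhere else.
\item Each constant $c$ denotes $(h(c),\tp(\Bmf,c^\Bmf))$, which is in the
domain by (M3).
\end{itemize}
Lemma~\ref{lem:truth}, applied to the second components, shows that $\Cmf$
is a model of $\Omc$: the successor needed for $\exists R.D\in t$ at $(d,t)$
is given by (c) if $R$ is a $\Sigma$-role and $d\neq*$, and is found in
$\{*\}\times T$ otherwise. Also $\Cmf$ satisfies $\Dmc$. This is because
$\Bmf$ does, and because the two constants of a role atom over $\Sigma$ are
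either both in $\con(a)$, where (M2) applies, or both mapped to $*$. Thus
$a^\Cmf\in C^\Cmf$.

The projection $S\to\dom(\Amf)$ is a bisimulation for all symbols that are
not hidden. Concept names are respected by (a) and by construction. Edges
of these roles do not leave $S$ and project to edges of $\Amf$. Conversely,
an edge from $d$ to $e$ lifts to an edge from $(d,t)\in S$, by (b) for a
$\Sigma$-role and by $(e,s_e)\in S$ for a helper role. By (M1), $a^\Cmf$
projects to $b^\Amf$. So (F3) gives $b^\Amf\in C^\Amf$, a contradiction.

\smallskip
``$2\Rightarrow1$''. Let $\Amf$ be as in Condition~2, with ranks among
$0,\dots,k-1$. For each element $d$, take a helper concept name $X_d$ and
interpret it as $\{d\}$. Let $F^0_d$ be the conjunction of all literals true
at $d$ over these names and the concept names in $\Sigma$. The concepts
$F^0_d$ are pairwise contradictory. With $R$ ranging over $\Sigma$-roles,
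put
\[
F_d^{i+1}=F_d^0\sqcap\bigsqcap_R\Bigl(\,
\bigsqcap_{(d,e)\in R^\Amf}\exists R.F_e^i\ \sqcap\
\forall R.\bigsqcup_{(d,e)\in R^\Amf}F_e^i\Bigr).
\]

\noindent\emph{Claim.} If $\Bmf$ is a model of $\Omc$ and
$x\in(F_d^i)^\Bmf$, then $\tp(\Bmf,x)\notin\rf_d(i)$.

\smallskip\noindent
We use induction on $i$. The type $t=\tp(\Bmf,x)$ agrees with $s_d$ on the
concept names in $\Sigma$. Suppose that an objection to $t$, with role $R$
and set $U$, has rank $q\le i-1$ at $d$. We find $R$-successors $e$ of $d$
and $y$ of $x$ with
\[
y\in(F_e^{i-1})^\Bmf\quad\text{and}\quad
\tp(\Bmf,y)\in U\subseteq\rf_e(q)\subseteq\rf_e(i-1),
\]
contrary to the induction hypothesis. For $\langle R\rangle U$, saturation
of $d$ provides $e$, and the conjunct $\exists R.F_e^{i-1}$ provides $y$.
For $[R]U$ arising from $\exists R.D\in t$, let $y$ be an $R$-successor of
$x$ in $D^\Bmf$. The universal conjunct for $R$ provides $e$, and
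$U\subseteq\rf_e(q)$ since $\lambda_d\coh_R\lambda_e$. This proves the
claim.

We show that $C=\neg F^{n+k}_{b^\Amf}$ separates. As $\Amf$ is a model of
$\Kmc$ in which each $d$ satisfies every $F^i_d$, we have
$\Kmc\not\models C(b)$. Assume that $a^\Bmf\notin C^\Bmf$ for some $a\in P$
and model $\Bmf$ of $\Kmc$. Following the universal conjuncts for fewer than
$n$ steps, we find for each $c\in\con(a)$ an element $h(c)$ and an $i>k$
with $c^\Bmf\in(F^i_{h(c)})^\Bmf$. Note that $h(c)$ is the only $d$ with
$c^\Bmf\in(F^0_d)^\Bmf$, which gives (M1). If $r(c,c')\in\Dmc$ with
$r\in\Sigma$, then $c'$ satisfies $F^0_e$ in $\Bmf$ for some $r$-successor
$e$ of $h(c)$, so $e=h(c')$. This is (M2). The claim gives (M3), since
$\rf_d(i)=\rf_d(\infty)$ for $i\ge k$. We have found a match, a
contradiction.

\smallskip
``$2\Rightarrow3$''. Let $\Amf$ be as in Condition~2. We unravel it to depth
$n$. Level $0$ is the substructure induced by the $c^\Amf$ with
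$c\in\cons(\Dmc)$, each element being a copy of itself. For each copy on
level $j<n$ of an element $d$ and each demand of $\lambda_d$, say with role
$R$, choose an $R$-successor $e$ of $d$ in $\Amf$ such that $\lambda_e$
meets the demand. Attach a fresh copy of $e$, with ranked type $\lambda_e$,
as an $R$-successor on level $j+1$. The result is a ranked structure that
satisfies $\Dmc$ and has at most $n(m+1)^n$ elements. Its ranked types occur
in $\Amf$, and only elements on level $n$ can be unsaturated. A match in it
would give a match in $\Amf$ by sending copies to their originals.

\smallskip
``$3\Rightarrow2$''. Let $\Amf$ be as in Condition~3. For each unsaturated
$d$, take a fresh saturated ranked structure with an element of ranked type
$\lambda_d$, and identify this element with $d$. The union is a saturated
ranked structure that satisfies $\Dmc$. No element at distance less than $n$
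from $b^\Amf$ has received a new edge. By (M1) and (M2), a match in the
union uses only such elements, and would thus be a match in $\Amf$. \qed
\end{proof}

To test Condition~3, we need to know which ranked types are realizable. Call
two ranked types \emph{similar} if an order automorphism of $\mathbb{Q}$
turns one into the other. Let $\Lambda$ be the set of ranked types with
ranks among $0,\dots,2m-1$. It has at most $|T|(2m+1)^m$ members, and every
ranked type is similar to one of them.

\begin{lemma}\label{lem:real}
The realizable members of $\Lambda$ can be computed in time double
exponential in $\|\Kmc\|$.
\end{lemma}

\begin{proof}
Let $G_0$ be the set of ranked types in which no objection has a rank, and
let
\[
G_{i+1}=G_i\cup\{\lambda\mid\text{every demand of $\lambda$ is met by a
member of }G_i\}.
\]
Each $G_i$ is closed under similarity. We claim that $\lambda$ is realizable
iff it belongs to some $G_i$.

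For `if', we use induction on $i$. All members of $G_0$ occur in the
saturated ranked structure with domain $T$, $s_t=t$, no ranks, and each role
name $r\in\sig(\Kmc)$ interpreted as $\coh_r$. Let
$\lambda\in G_{i+1}\setminus G_i$. For each demand of $\lambda$, say with
role $R$, take a fresh saturated ranked structure with an element whose
ranked type meets the demand. Add one new element of ranked type $\lambda$,
and make each chosen element an $R$-successor of it for the respective $R$.
The result is a saturated ranked structure.

For `only if', let $\Amf$ be saturated, without loss of generality with ranks
among $0,\dots,k-1$. Obtain $\lambda_d^i$ from $\lambda_d$ by deleting all
ranks $\ge i$. This leaves $\rf_d(q)$ unchanged for $q\le i$. We show by
induction on $i$ that $\lambda_d^i\in G_i$ for all $d$, the case $i=0$ being
trivial. A demand of $\lambda_d^{i+1}$ is a demand of $\lambda_d$, and so is
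met by some $\lambda_e$. Then $\lambda_e^i$ meets it as a demand of
$\lambda_d^{i+1}$: all remaining ranks $q$ are at most $i$, so the required
inclusions are among those that hold for $\lambda_d$ and $\lambda_e$. Hence
$\lambda_d^{i+1}\in G_{i+1}$. In particular,
$\lambda_d=\lambda_d^k\in G_k$.

It remains to carry out the iteration inside $\Lambda$. Two ranked types
have at most $2m$ ranks together, so a single automorphism moves both into
$\Lambda$. Consequently, a demand of $\lambda$ is met by a member of $G_i$
iff, for some $\lambda'\in\Lambda$ similar to $\lambda$, the same demand of
$\lambda'$ is met by a member of $G_i\cap\Lambda$. We can thus compute
$G_{i+1}\cap\Lambda$ from $G_i\cap\Lambda$ in double exponential time. This
increasing sequence is constant after at most $|\Lambda|$ steps. \qed
\end{proof}

The upper bound in Theorem~\ref{thm:main} now follows by checking
Condition~3 of Theorem~\ref{thm:char} exhaustively. Let
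$\ell=n(m+1)^n\le2^{O(\|\Kmc\|^2)}$. It suffices to consider ranked
structures over $\sig(\Kmc)$ and $\cons(\Dmc)$ with at most $\ell$ elements
and ranks among $0,\dots,\ell m-1$. Each is described by exponentially many
bits, so we can list them all in double exponential time. Saturation and
satisfaction of $\Dmc$ are checked directly, and realizability by
Lemma~\ref{lem:real}. To look for a match, try all $a\in P$, the at most
$\ell^n$ maps $h$, and the at most $|T|^n$ assignments of types to
$\con(a)$. Whether some model of $\Kmc$ realizes such an assignment is
decided by (F1). The total running time is double exponential.

\section{Weak Separability in \ALCI: Lower Bound}

Since $\textsc{AExpSpace}=\TwoExp$~\cite{CKS81}, we can fix an exponentially
space bounded alternating Turing machine $M$ with a \TwoExp-hard word
problem. Let $Q$ be its set of states and $\Gamma$ its tape alphabet, with
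blank $\Box$. We use the following normal form. States are existential,
universal, or final, and the initial state $q_0$ is not final. For each
non-final state and tape symbol there are two transitions, numbered $0$ and
$1$ and possibly equal. The \emph{accepting} configurations form the least
set that contains the final ones, the existential ones with an accepting
successor, and the universal ones whose two successors are accepting. Thus
$M$ rejects by looping. For an input $w=w_1\cdots w_k$ with $k\ge1$, choose
$L=2^p\ge k+2$, with $p$ polynomial in $k$, such that the head starts on
$w_1$ in cell $1$ and stays within the cells $1,\dots,L-2$.

Let $\Delta=\Gamma\cup(Q\times\Gamma\times\{0,1\})$. A configuration has two
\emph{codes} in $\Delta^L$, which list the cells $0,\dots,L-1$. The head
cell is written $(q,x,i)$, where the \emph{mark} $i$ selects the next
transition. This letter is \emph{final} if $q$ is. A \emph{run} is a word
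obtained by concatenating a code of the initial configuration, a code of the
successor it selects, and so on, stopping right after the first final letter
if there is one.

Let $f(\alpha,\beta,\gamma)\subseteq\Delta$ be the set of letters that a
cell can hold in the next code if it now holds $\beta$ and its left and
right neighbors hold $\alpha$ and $\gamma$. This is a single tape symbol, or
two letters that differ only in the mark. For triples with a final letter or
several heads, the value is arbitrary. A word $\sigma_0\sigma_1\cdots$ has a
\emph{defect at $j\ge1$} if $\sigma_{j+L}$ exists and is not in
$f(\sigma_{j-1},\sigma_j,\sigma_{j+1})$. The cells $0$ and $L-1$ are blank
and never visited, so $f$ is also correct across the border between two
codes. Hence runs have no defects.

We construct $\Kmc=(\Omc,\Dmc)$ using the letters in $\Delta$ as concept
names, with
\[
\Dmc=\{E(a),I(b)\},\qquad\Sigma=\Delta\cup\{r\}.
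\]
The ontology $\Omc$ states that each element satisfies exactly one letter,
so that every $r$-path spells a word. It also makes a counter with bits
$V_0,\dots,V_{p-1}$ increase by one modulo $L$ along $r$, by
$V_i'\sqsubseteq\forall r.V_i$ and
$\neg V_i'\sqsubseteq\forall r.\neg V_i$, where $V_i'$ abbreviates
$\neg(V_i\leftrightarrow\bigsqcap_{j<i}V_j)$. Write $Z$ for
$\bigsqcap_{i<p}\neg V_i$. The remaining inclusions are as follows, for all
non-final letters $\sigma$, all $(q,x,i)\in\Delta$ with $q$ universal, and
all $\alpha,\beta,\gamma\in\Delta$:
\begin{align}
\sigma&\sqsubseteq\exists r.\top,\qquad
\exists r.(q,x,i)\sqsubseteq\exists r.(q,x,1-i),\label{ax:branch}\\
I&\sqsubseteq Z\sqcap\Box\sqcap
\forall r.\bigl((q_0,w_1,0)\sqcup(q_0,w_1,1)\bigr)\notag\\
&\qquad\sqcap\bigsqcap_{2\le j\le k}\forall r^j.w_j\sqcap
\forall r^{k+1}.B,\label{ax:init}\\
B&\sqsubseteq\Box\sqcap(Z\sqcup\forall r.B),\label{ax:blank}\\
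E&\sqsubseteq\exists r.E\sqcup\bigsqcup_{\alpha,\beta,\gamma}
\bigl(\alpha\sqcap\exists r.(Z\sqcap\beta\sqcap
\exists r.(\gamma\sqcap E_{\alpha\beta\gamma}))\bigr),\label{ax:search}\\
E_{\alpha\beta\gamma}&\sqsubseteq
(\neg Z\sqcap\exists r.E_{\alpha\beta\gamma})\sqcup
\Bigl(Z\sqcap\neg\bigsqcup f(\alpha,\beta,\gamma)\Bigr).\label{ax:check}
\end{align}
Here $\forall r^j$ stands for $j$ nested restrictions $\forall r$. The KB
can be constructed in polynomial time, so the next two lemmas complete the
proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:acc}
If $M$ accepts $w$, then an \ALC-concept over $\Sigma$ separates
$(\Kmc,\{a\},\{b\})$.
\end{lemma}

\begin{proof}
For each accepting existential configuration, fix a transition to a
successor that enters the inductive definition of acceptance earlier. The
runs that use these transitions at existential configurations have bounded
length. Let $W$ be the finite set of their non-empty prefixes, and let $g$
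be the maximal length of a word in $W$. Let $C$ be the disjunction of
\[
\sigma_0\sqcap\exists r.(\sigma_1\sqcap\exists r.(\cdots\sqcap
\exists r.\sigma_j))
\]
over all words $\sigma_0\cdots\sigma_j\notin W$ with $0\le j\le g$.

In any model of $\Kmc$, (\ref{ax:search}) yields an $r$-path from $a$ that
is infinite or reaches letters $\alpha,\beta,\gamma$ with counter value $0$
at $\beta$ and $E_{\alpha\beta\gamma}$ true at $\gamma$. In the second case,
(\ref{ax:check}) continues the path to a letter outside
$f(\alpha,\beta,\gamma)$ exactly $L$ steps after $\beta$, which is a defect.
In both cases, some finite path from $a$ spells a word outside $W$. The word
remains outside $W$ when it is cut off after $g+1$ letters. Thus
$\Kmc\models C(a)$.

Now view $W$ as a tree with root $b$ in which $r$ appends one letter. A word
$\sigma_0\cdots\sigma_j$ satisfies $\sigma_j$, has counter value
$j\bmod L$, satisfies $I$ iff $j=0$, and satisfies $B$ iff $k<j\le L$. It
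satisfies neither $E$ nor any $E_{\alpha\beta\gamma}$. Place $a$ on a
disjoint $r$-cycle with counter values $0,\dots,L-1$ whose elements
otherwise satisfy just $\Box$ and $E$. This is a model of $\Kmc$ in which
all $r$-paths from $b$ spell words in $W$. Thus $\Kmc\not\models C(b)$. \qed
\end{proof}

\begin{lemma}\label{lem:rej}
If $M$ does not accept $w$, then $\Kmc\models C(a)$ implies
$\Kmc\models C(b)$ for every \ALCI-concept $C$ without hidden symbols.
\end{lemma}

\begin{proof}
Let $\Amf$ be a model of $\Kmc$. We first find an $r$-path $d_0,d_1,\dots$
with $d_0=b^\Amf$ that is infinite or whose word has a defect. Call a run
\emph{rejecting} if none of its configurations is accepting. Rejecting runs
exist, because each non-accepting configuration has a non-accepting
successor, and they contain no final letter.

Assume that the path built so far spells a prefix of a rejecting run, as
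$d_0$ does. By (\ref{ax:branch}), we can extend it by one element. If this
creates a defect, we stop. Otherwise the new letter is the next letter of
the run, except possibly for its mark. This follows from (\ref{ax:init}) and
(\ref{ax:blank}) at positions up to $L$, and from the definition of $f$ at
later positions. If the letter has a universal state, then (\ref{ax:branch})
lets us choose the new element with the same mark as in the run. If it has
an existential state, then neither successor configuration is accepting, so
either mark continues to a rejecting run. Our assumption is thus preserved,
and we obtain the desired path.

Next we reinterpret the hidden symbols in $\Amf$ to obtain a model $\Amf'$
of $\Omc$ with $d_0\in E^{\Amf'}$. Start by making $I$, $B$, and all
$E_{\alpha\beta\gamma}$ empty. If the path is infinite, let $E$ be its set
of elements. Otherwise it has a defect at some $j$. Let
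$\alpha,\beta,\gamma$ be the letters of $d_{j-1},d_j,d_{j+1}$. Subtract the
counter value of $d_j$ from all counter values, modulo $L$, and put
\[
E^{\Amf'}=\{d_0,\dots,d_{j-1}\},\qquad
E_{\alpha\beta\gamma}^{\Amf'}=\{d_{j+1},\dots,d_{j+L}\}.
\]
The counter still increases along $r$, and among $d_j,\dots,d_{j+L}$ it is
$0$ exactly at the two ends. So (\ref{ax:search}) and (\ref{ax:check}) hold,
and the other inclusions are unaffected or vacuous.

The disjoint union of $\Amf'$ and $\Amf$ is a model of $\Kmc$ if $a$ denotes
$d_0$ in $\Amf'$ and $b$ denotes $d_0$ in $\Amf$. These two elements are
bisimilar for all symbols that are not hidden. By (F3), $\Kmc\models C(a)$
implies $b^\Amf\in C^\Amf$. As $\Amf$ was arbitrary, the lemma follows. \qed
\end{proof}

\section{Conclusion}

We have reproved that weak projective \ALCI-separability with signature is
\TwoExp-complete, without automata and without conservative extensions. The
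proof of Theorem~\ref{thm:char} builds a separating concept explicitly and
uses only concept names as helper symbols, so it also covers the definition
in~\cite{JLPW21}, which excludes helper roles. Lemmas~\ref{lem:acc}
and~\ref{lem:rej} recover the known lower bounds for \ALC{} and for the
non-projective problem as well. Our upper bound does need helper symbols,
since they make the map $h$ unique in the step ``$2\Rightarrow1$''. It does
not decide the non-projective problem left open in~\cite{source}.

\end{document}
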